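\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\Hub}{\mathrm{Hub}}
\newcommand{\dist}{\mathrm{dist}}

\title{\bf Differentially Private Graph Distance Release\\ under Vertex and Edge Failures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent \citet{FLL} release all pairwise shortest path (APSP) distances under weight differential privacy (DP) by publishing a synthetic graph with shortcut edges. A shortcut gives the length of a route and hides the route itself. A user who learns that a road or junction is closed therefore cannot tell which shortcuts remain valid. We ask whether one private release can give the distances in $G-F$ for every set $F$ of failed vertices and edges.

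\medskip\noindent We show that it can, by a reduction to ordinary APSP release. On an $n$-vertex undirected graph, the reduction calls any APSP mechanism $\lfloor\log_2 n\rfloor+1$ times and otherwise runs in polynomial time. For all $F$ simultaneously, the error grows by a factor $|F|+1$, times polylogarithmic factors in $n$ and one logarithm of the distance queried. For fixed privacy parameters this gives error $\tilde O((|F|+1)n^{1/3})$ on general graphs and $\tilde O((|F|+1)n^{1/4})$ on planar graphs. For polylogarithmically many failures, these match the best rates known without failures. No such reduction can avoid the factor $|F|$, up to logarithms.

\medskip\noindent We also consider a large number $f$ of failures. We give a pure DP mechanism, running in exponential time, with error $\tilde O(f^{1/3}n^{2/3})$, and we prove a lower bound of $\tilde\Omega(f^{3/4}n^{1/4})$. Thus error $n^{1-o(1)}$ is necessary exactly when $f=n^{1-o(1)}$.
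\end{abstract}

\section{Introduction}

Differential privacy charges for every access to the data, while anything computed from an earlier release is free. This makes synthetic data attractive: it is published once, and users can later put their own questions to it. Many of those questions concern circumstances that have changed since publication. We study the most common such change in a network, which is that part of it stops working.

\medskip\noindent\textbf{Weight private graphs.} In the model of \citet{Sealfon}, an undirected graph is public and its edge weights are private. Two weight functions are neighbors if their $\ell_1$ distance is at most one. The usual example is a road map whose travel times are derived from the movements of individuals. Roads and junctions on such a map close every day, and the publisher does not know in advance which ones.

\subsection{The Question, and Previous Results}

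Adding noise to every edge weight gives all distances with error $\tilde O(n)$ \citep{Sealfon}. \citet{FLL} reduced this to $\tilde O(n^{1/2})$ by joining randomly sampled vertices with shortcut edges, and \citet{CGK} obtained the same rate independently. \citet{FLZ} recently reached $n^{1/3+o(1)}$. The best bounds we know of are those of \citet{TE}: $\tilde O(n^{1/3})$ under approximate DP, $\tilde O(n^{1/2})$ under pure DP, and $\tilde O(n^{1/4})$ on planar graphs under approximate DP. Error $\tilde\Omega(n^{1/4})$ is necessary \citep{BDG}, even on planar graphs.

Sealfon's noisy graph has one advantage over its successors. A user can delete any vertices and edges from it, and the error bound still holds. In the graph of \citet{FLL}, a deleted road lives on inside every shortcut that uses it. The publisher cannot list the roads behind each shortcut, because a privately released route must be $\Omega(n)$ too long in the worst case \citep{Sealfon}. This suggests a question that, to our knowledge, has not been asked.

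\begin{quote}\emph{Can a private release with sublinear error remain accurate after vertices and edges fail, although nobody may learn which shortcuts the failures destroy?}\end{quote}

Running a known mechanism once per scenario is a poor answer. With advanced composition it gives $\tilde O(n^{5/6})$ for one failed vertex, and nothing better than $\tilde O(n)$ for two.

\subsection{Our Results and Techniques}

The notation $\tilde O$ hides polylogarithmic factors in $n$, $1/\delta$ and $1/\gamma$, where $1-\gamma$ is the success probability. In the results of Section~\ref{sec:main} it also hides one factor $\log(n+\epsilon d)$, where $d$ is the distance being estimated. That factor is $O(\log n)$ for polynomially bounded weights.

\medskip\noindent\textbf{Every APSP mechanism can be made fault tolerant.} Suppose a mechanism has error $\alpha$ on a graph $G$. We run it $O(\log n)$ times. From the output, a user can build for any $F$ a synthetic graph that gives the distances of $G-F$ with error $\tilde O((|F|+1)(\alpha+1/\epsilon))$ (Theorem~\ref{thm:main}). No bound on $|F|$ is fixed in advance. On general graphs the error is $\tilde O((|F|+1)n^{1/3}/\epsilon)$.

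We release distance tables for the graphs $G-V_i$, where $V=V_0\supseteq V_1\supseteq\dots\supseteq V_L=\emptyset$. The user keeps a shortcut only if it is too short to reach a failure. The sets $V_i$ are chosen so that the vertices lacking long shortcuts gather in $G-F$ around $\tilde O(|F|)$ centers. A shortest path cannot stay near one center for long, so few shortcuts suffice to follow it. The main difficulty is to choose the sets without seeing any route. We show that $V_{i+1}$ can be computed from the table for $G-V_i$ and noisy edge weights, at no further cost in privacy.

\medskip\noindent\textbf{Many failures.} The bound above is sublinear only up to about $n^{2/3}$ failures. For any $f\le n$ and arbitrary weights, we give an $\epsilon$-DP mechanism with error $O(f^{1/3}n^{2/3}\log(n/\gamma)/\epsilon)$ for all $|F|\le f$ (Theorem~\ref{thm:many}). It uses shortcuts whose hidden routes are disjoint, so that each failure damages at most one of them.

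\medskip\noindent\textbf{Lower bounds.} Error $\Omega(f/\epsilon)$ is necessary on some graphs whose ordinary distances can be released with polylogarithmic error. On general graphs, error $\tilde\Omega(f^{3/4}n^{1/4}/\epsilon)$ is necessary (Theorem~\ref{thm:lower}).

\subsection{More Related Work}

\begin{itemize}
\item\textbf{Edge Failures.} Without privacy, \citet{Afek} showed that a shortest path avoiding $f$ edges consists of at most $f+1$ original shortest paths and $f$ edges. The oracle of \citet{CCFK} cuts paths into segments of geometrically varying lengths and routes through the endpoints of failed edges. Both approaches test which stored paths contain a failure, which we cannot do.

\item\textbf{Vertex Failures.} \citet{DP} introduced hierarchies that repeatedly remove vertices of high degree. The closest work to Section~\ref{sec:main} is the approximate distance oracle of \citet{DGR}. We borrow three ideas from it: removing high-degree vertices in rounds so that some round suits $F$, using neighbors of the failures in a sparse subgraph as centers, and analyzing a segment through its highest-level vertex. Their structure is built from explicit tree covers and chooses among polynomially many hierarchies once $F$ is known. We need a single hierarchy built from noisy distances. See \citet{Long} for recent non-private oracles.

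\item\textbf{Path Covers and Reconstruction.} Section~\ref{sec:many} adapts the greedy path cover used by \citet{BDG}, following \citet{KP}, and selects a short description privately in the manner of \citet{BLR}. Section~\ref{sec:lower} chains gadgets as \citet{Sealfon} does, and uses the link between discrepancy and reconstruction due to \citet{MN}, which \citet{CGK} applied to distances.
\end{itemize}

\section{Background}

Let $G=(V,E)$ be a connected simple undirected graph with $n\ge2$ vertices and weights $w:E\to[0,\infty)$. For $F\subseteq V\cup E$, let $d_F$ be the distance in $G-F$, which is $\infty$ for disconnected pairs. A path \emph{survives} if it lies in $G-F$. We write $w(P)$ for the length of a path $P$ and $P[u,v]$ for a subpath. Throughout, $0<\epsilon\le1$, $0\le\delta<1/2$, $0<\gamma<1/2$, and
\[ L=\lfloor\log_2n\rfloor+1,\qquad \lambda=\frac4\epsilon\ln\frac{n^2}{\gamma}. \]

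\subsection{Differential Privacy (DP)}

\begin{definition}
A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(w)\in O]\le e^\epsilon\Pr[\mathcal M(w')\in O]+\delta$ for all events $O$ and all weights with $\|w-w'\|_1\le1$. If $\delta=0$, it is $\epsilon$-DP, or pure.
\end{definition}

We use the Laplace mechanism, post-processing, group privacy and basic adaptive composition in their standard forms \citep{DR}. Every finite $d_F(s,t)$ changes by at most one between neighbors.

\begin{lemma}[Exponential mechanism, \citealp{MT}]\label{lem:exp}
Let each element of a finite public set $\Sigma$ have a loss that changes by at most one between neighbors. There is an $\epsilon$-DP mechanism that, with probability at least $1-\gamma$, returns an element whose loss is within $(2/\epsilon)\ln(|\Sigma|/\gamma)$ of the minimum.
\end{lemma}

\begin{lemma}[{\citealp[Theorem 1.1]{TE}}]\label{lem:known}
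For arbitrary nonnegative weights, all distances can be released, with success probability $1-\gamma$, with error $O(\epsilon^{-1}n^{1/2}\log^4(2n/\gamma))$ under $\epsilon$-DP. Under $(\epsilon,\delta)$-DP with $\delta>0$, the error is $O(\epsilon^{-1}n^{1/3}\log^6\frac{2n}{\gamma\delta})$ in general and $O(\epsilon^{-1}n^{1/4}\log^8\frac{2n}{\gamma\delta})$ on planar graphs.
\end{lemma}

\subsection{Basic Facts}

Following \citet{FLL}, we shift the edge noise upward.

\begin{lemma}\label{lem:noise}
Let $\tilde w(e)=\max\{0,w(e)+\lambda/2+Z_e\}$, where the $Z_e$ are independent Laplace variables of scale $2/\epsilon$. Then $\tilde w$ is $(\epsilon/2)$-DP, and $w\le\tilde w\le w+\lambda$ with probability at least $1-\gamma/2$.
\end{lemma}
\begin{proof}
Privacy is that of the Laplace mechanism. Each of the at most $n^2/2$ variables has $|Z_e|>\lambda/2$ with probability $\gamma/n^2$.
\end{proof}

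The next fact is a version of the greedy spanner of \citet{ADDJS}.

\begin{lemma}\label{lem:spanner}
Given a graph with edge lengths on $p\le n$ vertices, one can select at most $2p$ edges in polynomial time so that the ends of every edge $e$ are joined by a path of at most $2L$ selected edges, none longer than $e$.
\end{lemma}
\begin{proof}
Scan the edges in order of length, and select an edge unless such a path already exists. The selected edges contain no cycle with at most $2L+1$ edges. If there were more than $2p$ of them, repeatedly deleting vertices of degree at most two would leave a nonempty subgraph of minimum degree at least three. Searching it to depth $L$ would find at least $2^L>n$ distinct vertices.
\end{proof}

\section{Private Synthetic Graph Release under Failures}\label{sec:main}

\begin{definition}[Distance release under failures]
A mechanism publishes one output, from which an estimate $\hat d_F(s,t)$ can be computed for every $F\subseteq V\cup E$ and $s,t\in V\setminus F$. Its \emph{error for $f$ failures} is the maximum of $|\hat d_F(s,t)-d_F(s,t)|$ over all $|F|\le f$ and all $s,t$ connected in $G-F$.
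\end{definition}

Let $F^*$ consist of the failed vertices and the endpoints of the failed edges. A path with no vertex in $F^*$ survives.

\subsection{Challenges and the New Algorithm}

The distance table of $G$ may say nothing about $G-F$. If one vertex is joined to all others by edges of weight zero, every distance is zero, and the failure of that vertex uncovers an arbitrary graph. We must identify such hubs and also measure distances without them. The following lemma identifies hubs in a \emph{public} graph: the neighbors of failed non-hubs stay close to a few centers.

\begin{lemma}[Hubs]\label{lem:hub}
Given a graph $H$ with edge lengths on at most $n$ vertices, one can compute in polynomial time a set $\Hub(H)$ of at most $|V(H)|/3$ vertices with the following property. For every $S\subseteq V(H)$ there is $C\subseteq V(H)\setminus S$ with $|C|\le65L|S|$ such that, for every edge $yv$ with $y\notin S$ and $v\in S\setminus\Hub(H)$,
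\begin{equation}\label{eq:hub}
H-S\text{ has a walk from $y$ to $C$ with at most $4L$ edges, none longer than $yv$.}
\end{equation}
\end{lemma}
\begin{proof}
\emph{Step 1.} For $U\subseteq V(H)$ we construct a set $Y=Y(U)$ with $|Y|\le|U|/4$ and the following weaker property. For every $S$, some $C\subseteq V(H)\setminus S$ with $|C|\le65|S|$ satisfies \eqref{eq:hub} for all edges $yv$ with $y\in U\setminus(Y\cup S)$ and $v\in S\setminus Y$.

Start with $Y=\emptyset$ and give every vertex load zero. Perform $2n$ rounds as follows. Form an auxiliary graph on $U\setminus Y$, joining two vertices if $H-Y$ has a two-edge path between them. Among these paths choose one whose longer edge is shortest, and give the auxiliary edge the length of that longer edge. Apply Lemma~\ref{lem:spanner}, and let $B\subseteq H-Y$ be the union of the paths representing the selected edges. Add $\deg_B(v)$ to the load of each $v$. Then put into $Y$ every vertex whose load exceeds $64n$.

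Each $B$ has at most $4|U|$ edges, so the total load is at most $16n|U|$ and $|Y|\le|U|/4$. Call a round \emph{quiet} if $Y$ does not grow. At least $n$ rounds are quiet. A vertex gains at most $64n$ load over all quiet rounds, since it gains none once it is in $Y$, and otherwise ends each quiet round with load at most $64n$. Hence, for any $S$, some quiet round has $\sum_{v\in S}\deg_B(v)\le64|S|$. Fix the graph $B$ of that round, and let $Y$ now denote the final set.

For each $v\in S\setminus Y$ with a neighbor in $U\setminus(Y\cup S)$, let $y_v$ be such a neighbor with the shortest edge to $v$. Let $C$ consist of the vertices $y_v$ and the $B$-neighbors of $S$ outside $S$. Then $|C|\le65|S|$. Consider an edge $yv$ as above with $y\ne y_v$. The vertices $y,v,y_v$ were never put into $Y$, so the auxiliary graph of our round has an edge $yy_v$ no longer than $yv$. Thus $B$ has a walk from $y$ to $y_v$ with at most $4L$ edges, none longer than $yv$. Follow it until it ends or is about to enter $S$. In either case we stop in $C$.

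\emph{Step 2.} Put $U_0=V(H)$ and $U_{j+1}=Y(U_j)$. Then $|U_j|\le4^{-j}|V(H)|$, so $U_L=\emptyset$, and $\Hub(H)=U_1\cup\dots\cup U_L$ has the required size. Given $S$, let $C$ be the union of the sets from Step 1 for $U_0,\dots,U_{L-1}$. For an edge $yv$ as in the lemma, take the largest $j$ with $y\in U_j$. Neither $y$ nor $v$ lies in $U_{j+1}$, so Step 1 for $U_j$ gives \eqref{eq:hub}.
\end{proof}

Let $\mathcal A$ be an $(\frac{\epsilon}{2L},\frac\delta L)$-DP mechanism that, for every weight function on $G$, returns all distances within $\alpha$ with probability at least $1-\frac{\gamma}{2L}$. Set
\[ a=2\alpha+2\lambda,\qquad \kappa=65L^2,\qquad \rho=L(4L+1),\qquad \mu=\kappa\bigl(2\rho(L+3)+4\bigr)a. \]
The publisher runs Algorithm~\ref{alg:release} once. The user runs Algorithm~\ref{alg:query} for each $F$ of interest. Since $|V_{i+1}|\le|V_i|/3$, we have $V_L=\emptyset$. The \emph{level} of a vertex is the index $i$ for which it lies in $V_i\setminus V_{i+1}$.

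\begin{algorithm}[ht]
\caption{Private release.}\label{alg:release}
\begin{enumerate}
\item Compute $\tilde w$ by Lemma~\ref{lem:noise}. Let $M=\sum_e\tilde w(e)$ and $V_0=V$, and let $D_0$ be the empty table.
\item For $i=0,\dots,L-1$:
\begin{enumerate}
\item For distinct $u,v\in V_i$, let $\ell_i(uv)$ be the minimum of $\tilde w(uv)$, if $uv\in E$, and of $\tilde w(uu')+D_i(u',v')+\tilde w(v'v)$ over all edges $uu',v'v$ with $u',v'\notin V_i$. Let $H_i$ be the graph on $V_i$ whose edges are the pairs with finite length $\ell_i$.
\item Let $V_{i+1}=\Hub(H_i)$.
\item Run $\mathcal A$ on $w$, after replacing by $M$ the weight of every edge touching $V_{i+1}$. For $u,v\notin V_{i+1}$, let $D_{i+1}(u,v)$ be the answer plus $\alpha$, truncated below at zero, if $u,v$ are connected in $G-V_{i+1}$. Otherwise let it be $\infty$.
\end{enumerate}
\item Publish $\tilde w$, the sets $V_i$ and the tables $D_i$.
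\end{enumerate}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Synthetic graph for a failure set $F$.}\label{alg:query}
\begin{enumerate}
\item For each vertex $x\notin F$, of level $i$, compute its \emph{clearance} $c(x)=\min\{D_{i+1}(x,z):z\in F^*\setminus V_{i+1}\}$, with $\min\emptyset=\infty$. Call $x$ \emph{exposed} if $c(x)\le3a$.
\item Build a graph $G_F$ on $V\setminus F$ with three types of edges:
\begin{itemize}
\item[(i)] every edge $e$ of $G-F$, with weight $\tilde w(e)$;
\item[(ii)] a shortcut $xu$ of weight $D_{i+1}(x,u)$, whenever $x$ has level $i$, $u\notin V_{i+1}$ and $D_{i+1}(x,u)<c(x)-a$;
\item[(iii)] an edge of weight zero between any two exposed vertices whose distance, using types (i) and (ii), is at most $4a$.
\end{itemize}
\item Report $\hat d_F(s,t)=\dist_{G_F}(s,t)+\mu|F|$.
\end{enumerate}
\end{algorithm}

\medskip\noindent\textbf{Comments.} A path of length $a$ near a failure may have $\Omega(n)$ edges, and the tables are too coarse to certify shortcuts along it. Edges of type (iii) let the user cross such a region for free. We will show that there are so few of these regions that the resulting underestimate is at most $\mu|F|$.

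\subsection{Privacy Analysis}

\begin{lemma}\label{lem:private}
Algorithm~\ref{alg:release} is $(\epsilon,\delta)$-DP.
\end{lemma}
\begin{proof}
The number $M$, the graph $H_i$ and the set $V_{i+1}$ are functions of earlier outputs. With these fixed, the replacement in step 2(c) maps neighbors to neighbors. The weights are accessed only through $\tilde w$ and the $L$ calls to $\mathcal A$, and adaptive composition gives the claim.
\end{proof}

\subsection{Bound on the Approximation Error}

If $w\le\tilde w$, then $M$ is at least the length of every simple path. The weights given to $\mathcal A$ in step 2(c) then reproduce all finite distances of $G-V_{i+1}$. By a union bound, with probability at least $1-\gamma$,
\begin{equation}\label{eq:good}
w\le\tilde w\le w+\lambda\qquad\text{and}\qquad d_{V_i}\le D_i\le d_{V_i}+2\alpha\quad(1\le i\le L).
\end{equation}
We assume \eqref{eq:good} in the next three lemmas and fix an arbitrary $F$. No further randomness is involved.

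An \emph{$i$-link} is a path of $G$ between two distinct vertices of $V_i$ with no interior vertex in $V_i$. By \eqref{eq:good}, $uv$ is an edge of $H_i$ exactly when an $i$-link joins $u$ and $v$. In that case $\ell_i(uv)$ exceeds the length of the shortest such link by an amount in $[0,a]$.

A path in $H_i$ may be destroyed by a failure hidden inside one of its links. The next proof handles this by descending one level, at an additive cost in the distance to the failure.

\begin{lemma}[Few centers]\label{lem:centers}
There is $C\subseteq V\setminus F$ with $|C|\le\kappa|F|$ such that every vertex $x\notin F$ satisfies $d_F(x,C)\le\rho\,(c(x)+La)$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:hub} to $H_i$ with $S=F\cap V_i$ to get $C_i$. Let $C=(F^*\setminus F)\cup C_0\cup\dots\cup C_{L-1}$. It has at most two vertices per failed edge and $65L^2$ per failed vertex.

Put $V_{-1}=V$. For $-1\le i<L$ and $x\in V_i\setminus F$, let $g_i(x)$ be the least length of a path in $G$ from $x$ to $F^*$ whose vertices other than $x$ lie outside $V_{i+1}$. We prove by induction on $i$ that, whenever $g_i(x)$ is finite,
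\begin{equation}\label{eq:ind}
d_F(x,C)\le(i+1)(4L+1)\bigl(g_i(x)+(i+1)a\bigr).
\end{equation}
This suffices, because a vertex $x$ of level $i$ has $g_i(x)\le c(x)$.

For $i=-1$ the path must be trivial, so $x\in F^*\setminus F\subseteq C$. Let $i\ge0$ and $g=g_i(x)$. Take a path $Q$ attaining $g$, stopped at its first vertex $v\in F^*$. No edge of $Q$ belongs to $F$. If $v\notin F$, then $Q$ survives and $v\in C$, which proves \eqref{eq:ind}. Otherwise $v\neq x$. Let $y$ be the last vertex of $V_i$ on $Q$ strictly before $v$, so that $y\notin F$ and $d_F(x,y)\le g$. There are two cases.
\begin{itemize}
\item $v\notin V_i$. Then $Q[y,v]$ shows that $g_{i-1}(y)\le g$.
\item $v\in V_i$. Then $Q[y,v]$ is an $i$-link, so $\ell_i(yv)\le g+a$. Also $v\notin V_{i+1}=\Hub(H_i)$. By \eqref{eq:hub}, $y$ is joined to $C_i$ by at most $4L$ consecutive $i$-links, each of length at most $g+a$, whose endpoints have not failed. If all of them survive, then $d_F(y,C)\le4L(g+a)$. Otherwise let $y'$ be the start of the first that does not, so $d_F(y,y')\le4L(g+a)$. That link has a failed edge or a failed interior vertex. Either way it meets $F^*$ before its last vertex, so $g_{i-1}(y')\le g+a$.
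\end{itemize}
In each case, within distance $(4L+1)(g+a)$ of $x$ in $G-F$, we have found either a vertex of $C$ or a vertex $y'\in V_i\setminus F$ with $g_{i-1}(y')\le g+a$. By induction, such a vertex has $d_F(y',C)\le i(4L+1)(g+a+ia)$. Adding the two bounds gives \eqref{eq:ind}.
\end{proof}

\begin{lemma}\label{lem:under}
For all $s,t\in V\setminus F$, we have $d_F(s,t)\le\dist_{G_F}(s,t)+\mu|F|$.
\end{lemma}
\begin{proof}
Consider a shortcut $xu$, with $x$ of level $i$. By \eqref{eq:good},
\[ d_{V_{i+1}}(x,u)\le D_{i+1}(x,u)<c(x)-a\le d_{V_{i+1}}(x,z)\qquad\text{for all }z\in F^*\setminus V_{i+1}. \]
A shortest path from $x$ to $u$ in $G-V_{i+1}$ therefore avoids $F^*$ and survives. Hence every edge of type (i) or (ii) weighs at least the $d_F$-distance between its ends. It follows that the ends of an edge of type (iii) are at $d_F$-distance at most $4a$.

By Lemma~\ref{lem:centers}, we can assign each exposed vertex to a center in $C$ within $d_F$-distance $\rho(L+3)a$. Follow a shortest path of $G_F$ from $s$ to $t$. On reaching an exposed vertex, jump to the last vertex of the path assigned to the same center, possibly the same vertex, and continue with the next edge. There are at most $|C|$ jumps, each over $d_F$-distance at most $2\rho(L+3)a$. Every edge of type (iii) that we traverse directly follows a jump, so there are at most $|C|$ of these too. The triangle inequality gives
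\[ d_F(s,t)\le\dist_{G_F}(s,t)+|C|\bigl(2\rho(L+3)+4\bigr)a.\qedhere \]
\end{proof}

\begin{lemma}\label{lem:over}
Let $d_F(s,t)<\infty$, and let $J\ge0$ be the least integer with $2^Ja>d_F(s,t)$. Then
\[ \dist_{G_F}(s,t)\le d_F(s,t)+6a\Bigl(1+\kappa|F|\bigl((6\rho+2)J+2\rho L\bigr)\Bigr). \]
\end{lemma}
\begin{proof}
Let $P$ be a shortest path from $s$ to $t$ in $G-F$. The \emph{position} of a vertex of $P$ is its distance from $s$ along $P$. For $r=2^ja$ with $0\le j\le J$, a \emph{window of size $r$} is the set of vertices with positions in $[kr,(k+1)r)$, for an integer $k$. It is empty or a subpath of length less than $r$. Call it \emph{clear} if all its vertices have clearance greater than $3r$. Start with the window of size $2^Ja$ that contains $P$. Repeatedly split into its two halves any window that is not clear and has size greater than $a$.

\emph{Counting the windows.} A window of size $r$ that is not clear has a vertex within $d_F$-distance $R=\rho(3r+La)$ of a center. Since $P$ is shortest in $G-F$, the vertices of $P$ within distance $R$ of one center have positions in an interval of length $2R$. They meet at most $2R/r+2=6\rho+2+2^{1-j}\rho L$ windows of size $r$. Summing over the centers and over $j=1,\dots,J$ bounds the number of splits. Hence the number of final windows is at most
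\[ 1+\kappa|F|\bigl((6\rho+2)J+2\rho L\bigr). \]

\emph{Crossing a clear window.} Let $Q$ be any subpath of $P$ of length less than $r$, where $r\ge a$, whose vertices all have clearance greater than $3r$. Let $x$ be a vertex of $Q$ of highest level, say $i$. Then $Q$ lies in $G-V_{i+1}$, so each end $u$ of $Q$ satisfies
\[ D_{i+1}(x,u)\le w(Q[x,u])+a<r+a\le3r-a<c(x)-a. \]
Thus $G_F$ joins the ends of $Q$ by at most two shortcuts, of total weight at most $w(Q)+2a$.

\emph{Crossing any other final window.} Such a window has size $a$. Removing its exposed vertices leaves subpaths to which the previous paragraph applies with $r=a$. Two consecutive exposed vertices of the window are therefore joined, using types (i) and (ii), with weight at most $a+2a+2\lambda\le4a$. So they are joined by an edge of weight zero. The parts before the first and after the last exposed vertex each cost at most $2a+\lambda$ more than their lengths. The whole window costs at most $5a$ more than its length.

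Finally, the edge of $P$ between consecutive nonempty windows costs at most $\lambda\le a$ more than its length. The total excess is at most $6a$ per final window.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\mathcal A$ be an $(\frac{\epsilon}{2L},\frac{\delta}{L})$-DP mechanism that, for every weight function on $G$, releases all distances within $\alpha$ with probability at least $1-\frac{\gamma}{2L}$. Then Algorithm~\ref{alg:release} is $(\epsilon,\delta)$-DP. With probability at least $1-\gamma$, simultaneously for all $F\subseteq V\cup E$ and all $s,t$ connected in $G-F$,
\[ 0\le\hat d_F(s,t)-d_F(s,t)\le O\Bigl((|F|+1)\Bigl(\alpha+\frac{\log(n/\gamma)}{\epsilon}\Bigr)\log^4n\cdot\log\bigl(n+\epsilon\,d_F(s,t)\bigr)\Bigr). \]
Apart from the $L$ calls to $\mathcal A$, both algorithms run in polynomial time.
\end{theorem}
\begin{proof}
Privacy is Lemma~\ref{lem:private}. The event \eqref{eq:good} does not depend on $F$. On that event, Lemmas~\ref{lem:under} and~\ref{lem:over} give $0\le\hat d_F-d_F\le O(a+a|F|L^4(L+J))$. Since $a\ge1/\epsilon$, we have $L+J=O(\log(n+\epsilon d_F(s,t)))$. The running time follows from Lemma~\ref{lem:hub}.
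\end{proof}

Taking $\mathcal A$ from Lemma~\ref{lem:known} gives the following rates.

\begin{corollary}
One release gives the distances in $G-F$, for all $F$ simultaneously, with error $\tilde O((|F|+1)n^{1/2}/\epsilon)$ under $\epsilon$-DP. Under $(\epsilon,\delta)$-DP with $\delta>0$, the error is $\tilde O((|F|+1)n^{1/3}/\epsilon)$, and it is $\tilde O((|F|+1)n^{1/4}/\epsilon)$ if $G$ is planar.
\end{corollary}

\noindent\textbf{Comments.} If only edges fail, one table is enough. Take $V_1=\emptyset$ and $C=F^*$. A shortest path from $x$ to $F^*$, stopped at its first vertex in $F^*$, survives. So the conclusion of Lemma~\ref{lem:centers} holds with $\kappa=2$ and $\rho=1$, and Lemmas~\ref{lem:under} and~\ref{lem:over} give error $O((|F|+1)\,a\log(n+\epsilon d_F(s,t)))$. In particular, the synthetic graph of \citet{FLL}, together with noisy weights for all original edges, already answers every edge failure query by post-processing.

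\section{Graphs with Many Failures}\label{sec:many}

We now fix $1\le f\le n$ and aim for sublinear error when $f$ is nearly linear. Put
\[ h=\lceil(n/f)^{1/3}\rceil,\qquad q=fh^2,\qquad\text{so that}\qquad n/h\le q\le4f^{1/3}n^{2/3}. \]
Let $\tilde d_F$ be the distance in $G-F$ under the noisy weights $\tilde w$.

\begin{definition}[Sketch]
A \emph{sketch} consists of at most $h$ failure sets $F_i$, each of size at most $f$, and at most $9q$ tuples $(u,v,i,j)$. Here $u,v$ are connected in $G-F_i$ and $j\in\{0,\dots,h\}$. The tuple represents a shortcut $uv$ of weight $\ell=\max\{0,\tilde d_{F_i}(u,v)-j\lambda\}$. The shortcut is \emph{accepted} for $F$ if $u,v\notin F$ and $\tilde d_F(u,v)\le\ell+h\lambda$. The sketch answers $(s,t,F)$ with the distance in $G-F$ under $\tilde w$, after adding the accepted shortcuts.
\end{definition}

The mechanism has two steps.
\begin{enumerate}
\item[1)] Publish $\tilde w$ by Lemma~\ref{lem:noise}.
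\item[2)] Publish a sketch chosen by Lemma~\ref{lem:exp} with parameters $\epsilon/2$ and $\gamma/2$. The loss of a sketch is its error for $f$ failures.
\end{enumerate}

Two auxiliary lemmas will show that a good sketch exists. For these lemmas only, add tiny generic positive amounts to the weights. Shortest paths in every subgraph are then unique, and they are also shortest for the original weights. An \emph{$f$-path} is a shortest path in $G-F$ for some $|F|\le f$.

\begin{lemma}\label{lem:meet}
The common vertices of two $f$-paths can be partitioned into at most $4(f+1)\le8f$ paths, each a subpath of both.
\end{lemma}
\begin{proof}
Let $P$ be shortest in $G-F$ and $Q$ shortest in $G-F'$. Deleting $F'$ from $P$ leaves at most $f+1$ pieces, as does deleting $F$ from $Q$. No common vertex is deleted. All pieces are shortest paths in $G-(F\cup F')$. By uniqueness, a piece $A$ of $P$ and a piece $B$ of $Q$ that meet do so in one common subpath. It remains to count such pairs.

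Suppose $B$ is neither first nor last, along $Q$, among the pieces meeting $A$. Then $B$ lies strictly between two vertices $u,v\in A$ on $Q$. Since $A$ avoids $F'$, we get $w(A)\ge w(Q[u,v])>w(B)$. Symmetrically, if $A$ is neither first nor last among the pieces meeting $B$, then $w(B)>w(A)$. These cannot both hold. So every meeting pair is first or last for one of its two pieces, and there are at most $2(f+1)$ pieces.
\end{proof}

\begin{lemma}\label{lem:blocks}
There are at most $h$ $f$-paths, and at most $9q$ vertex-disjoint subpaths of them, called \emph{blocks}, such that the following holds. Each block has at most $h$ vertices, and every $f$-path is a concatenation of whole blocks and at most $44q$ other edges.
\end{lemma}
\begin{proof}
While some $f$-path has more than $n/h$ vertices outside $P_1,\dots,P_{i-1}$, choose it as $P_i$ and call those vertices its \emph{new} vertices. Fewer than $h$ paths are chosen. By Lemma~\ref{lem:meet}, the new vertices of $P_i$ form at most $8f(i-1)+1\le8fh$ maximal subpaths. Cut each of these into blocks of $h$ vertices, the last possibly shorter. The blocks are disjoint, and there are at most $n/h+8fh^2\le9q$ of them.

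Let $Q$ be an $f$-path. Lemma~\ref{lem:meet} gives at most $8fh$ common subpaths with the chosen paths. Remove the edges of $Q$ that enter or leave these subpaths. At most $17fh$ parts remain, and for each $i$, each part is either disjoint from $P_i$ or a subpath of it. The parts that miss every $P_i$ have at most $n/h\le q$ vertices in total. For any other part, take the least $i$ such that $P_i$ contains it. The part consists of consecutive new vertices of $P_i$, so all but at most $2h$ of its vertices lie in blocks that it contains whole. Thus $Q$ is made of at most $9q$ whole blocks and at most $q+34q$ other vertices. Fewer than $44q$ edges join them.
\end{proof}

\subsection{Privacy Analysis}

\begin{lemma}\label{lem:private2}
The mechanism is $\epsilon$-DP.
\end{lemma}
\begin{proof}
Once $\tilde w$ is fixed, the sketches and their answers are public. The answers are finite for pairs connected in $G-F$. Each loss is a maximum of terms $|\text{answer}-d_F(s,t)|$, so it changes by at most one between neighbors. Each of the two steps costs $\epsilon/2$.
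\end{proof}

\subsection{Error Bound}

\begin{theorem}\label{thm:many}
For every $1\le f\le n$ there is an $\epsilon$-DP mechanism that, for arbitrary nonnegative weights, has error $O(\epsilon^{-1}f^{1/3}n^{2/3}\log(n/\gamma))$ for $f$ failures, with probability at least $1-\gamma$.
\end{theorem}
\begin{proof}
Assume $w\le\tilde w\le w+\lambda$. We build a sketch from Lemma~\ref{lem:blocks}, taking $F_i$ to be a failure set for which $P_i$ is shortest. A block $B$ of $P_i$ with ends $u,v$ satisfies
\[ w(B)=d_{F_i}(u,v)\le\tilde d_{F_i}(u,v)\le w(B)+h\lambda. \]
So some tuple $(u,v,i,j)$ has weight $\ell\in[w(B),w(B)+\lambda]$. Include one such tuple for each block.

Fix a query $(s,t,F)$ with $|F|\le f$. If $B$ survives, then $\tilde d_F(u,v)\le w(B)+h\lambda$, so its shortcut is accepted. Applying Lemma~\ref{lem:blocks} to the shortest path from $s$ to $t$ in $G-F$, we see that the answer is at most $d_F(s,t)+(9+44)q\lambda$.

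Conversely, the shortcut of a surviving block has $d_F(u,v)\le\ell$. Any other accepted shortcut has $d_F(u,v)\le\tilde d_F(u,v)\le\ell+h\lambda$. The blocks are vertex-disjoint, so at most $f$ of them fail to survive, and a shortest path uses each shortcut at most once. Hence the answer is at least $d_F(s,t)-fh\lambda$.

This sketch has loss at most $53q\lambda$. A sketch is described by $O((fh+q)\log n)=O(q\log n)$ bits, so Lemma~\ref{lem:exp} adds $O(q\log(n/\gamma)/\epsilon)$ to the loss. Privacy is Lemma~\ref{lem:private2}.
\end{proof}

\noindent\textbf{Comments.} For fixed $\epsilon$ and $\gamma$, the error is $o(n)$ whenever $f=o(n/\log^3n)$, regardless of the size of the weights. Queries take polynomial time, but selecting the sketch takes exponential time.

\section{Lower Bounds}\label{sec:lower}

For a graph with a unique shortest path between each pair of vertices, let $A$ be the incidence matrix whose rows are those paths and whose columns are the edges. Its \emph{hereditary discrepancy} is $\max_Y\min_{z\in\{\pm1\}^Y}\|A_Yz\|_\infty$, where $A_Y$ keeps the columns in $Y$.

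\begin{lemma}[{\citealp[Theorem 1.5]{BDG}}]\label{lem:disc}
There are $N$-vertex undirected weighted graphs with unique shortest paths whose matrix $A$ has hereditary discrepancy $\tilde\Omega(N^{1/4})$.
\end{lemma}

Failures can steer one route through many copies of such a graph, so that the errors add up.

\begin{lemma}\label{lem:sum}
Let $G_0$ have $N\ge2$ vertices, unique shortest paths and hereditary discrepancy $\Delta$. Let $k\ge1$ and $\delta\le\epsilon/50$. There is a graph with at most $9kN$ vertices on which any $(\epsilon,\delta)$-DP mechanism that has error at most $\eta$ for $2k\lceil\log_2N\rceil$ failures, with probability at least $0.9$, satisfies $\eta=\Omega(k\Delta/(\epsilon\log N))$. This holds even if only vertices fail, or only edges.
\end{lemma}
\begin{proof}
For a nonempty edge set $Y$ of $G_0$, minimize $\|A_Yz\|_\infty$ over all $z\in\{-1,0,1\}^Y$ with at least $|Y|/20$ nonzero entries. Fix $Y$ for which this minimum is largest, and call the value $\Delta'$. Any set of columns can be signed in $O(\log N)$ stages, each of which signs at least a twentieth of the remaining columns and adds at most $\Delta'$ to the discrepancy. Hence $\Delta'=\Omega(\Delta/\log N)$.

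Let $\tau=\lfloor1/\epsilon\rfloor$ and $b=\lceil\log_2N\rceil$. Scale the weights of $G_0$ so that each shortest path beats every other simple path between its ends by more than $\tau N$. Take $k$ copies. Given bits $x=(x_1,\dots,x_k)$ with $x_j\in\{0,1\}^Y$, add $\tau x_j(e)$ to edge $e\in Y$ in copy $j$. The shortest paths do not change.

Give each copy two complete binary trees of depth $b$, an entrance and an exit. In each tree, join $N$ of the leaves bijectively to the vertices of the copy. All new edges get one fixed weight, larger than the total weight of a copy for any $x$. Identify the exit root of each copy with the entrance root of the next. The graph has at most $9kN$ vertices.

Choose any vertices $s_j,t_j$ in each copy $j$. In its entrance tree, fail the $b$ children that branch off the route from the root to $s_j$, or the edges leading to them. Do the same for $t_j$ in its exit tree. Let $P_j$ be the shortest path from $s_j$ to $t_j$ in the copy. The distance from the first root to the last is now a known constant plus $\tau\sum_j\sum_{e\in P_j\cap Y}x_j(e)$.

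Suppose $\eta<\tau k\Delta'/80$, and draw $x$ uniformly. From the output, choose bits $x'$ that agree within $\eta$ with all these answers, or arbitrary bits if there are none. When the mechanism succeeds, $z=x-x'$ satisfies
\[ \Bigl|\sum_j\sum_{e\in P_j\cap Y}z_j(e)\Bigr|\le2\eta/\tau\qquad\text{for every choice of }P_1,\dots,P_k. \]
In each copy pick a path attaining $\|A_Yz_j\|_\infty$. Apply the inequality once to the picked paths with positive sum and once to those with negative sum, taking $s_j=t_j$ in the other copies. This gives $\sum_j\|A_Yz_j\|_\infty\le4\eta/\tau<k\Delta'/20$. So fewer than $k/20$ of the vectors $z_j$ have $|Y|/20$ or more nonzero entries, and $x'$ is wrong in at most a tenth of the bits. The expected fraction of wrong bits is therefore at most $0.2$.

On the other hand, by group privacy $x'$ is $(1,0.1)$-DP with respect to changing one bit of $x$. Fix all bits but one, and let $p_0,p_1$ be the probabilities of getting that bit wrong when it equals $0$ and $1$. Then $1-p_0\le ep_1+0.1$ and $1-p_1\le ep_0+0.1$. Hence $(p_0+p_1)/2\ge0.9/(1+e)>0.24$, a contradiction.
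\end{proof}

\begin{theorem}\label{thm:lower}
Consider $(\epsilon,\delta)$-DP mechanisms with $\delta\le\epsilon/50$ and success probability $0.9$.
\begin{enumerate}
\item[(a)] For every $f\ge2$ there is a graph with $O(f)$ vertices on which the error for $f$ failures is $\Omega(f/\epsilon)$, even for weights $O(1/\epsilon)$, although its ordinary distances can be released with error $\mathrm{polylog}(f)/\epsilon$.
\item[(b)] For $18L\le f\le n$ there is a graph with at most $n$ vertices on which the error for $f$ failures is $\tilde\Omega(f^{3/4}n^{1/4}/\epsilon)$.
\end{enumerate}
\end{theorem}
\begin{proof}
For (a), apply Lemma~\ref{lem:sum} with $k=\lfloor f/2\rfloor$ and $G_0$ a single edge of weight zero. The new edges can have weight $\tau+1$. The graph is a chain of $k$ edge-disjoint gadgets of constant size. The vector of distances between consecutive roots has $\ell_1$ sensitivity one. View it as the weights of a path, and apply the tree mechanism of \citet{Sealfon}, which releases all distances on a $k$-edge tree under $\epsilon$-DP with error $\mathrm{polylog}(2k)/\epsilon$ at any constant success probability. This gives all distances between roots. Noisy edge weights handle the gadgets containing the two ends of a query, with additional error $O(\lambda)$.

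For (b), apply Lemmas~\ref{lem:disc} and~\ref{lem:sum} with $k=\lfloor f/(18L)\rfloor$ and $N=\lfloor n/(9k)\rfloor$. The bound is $\tilde\Omega(k(n/k)^{1/4}/\epsilon)$.
\end{proof}

\noindent\textbf{Comments.} Part (a) shows that the factor $|F|+1$ in Theorem~\ref{thm:main} cannot be replaced by any smaller power of it. For $f<18L$, the bound in (b) is the known $\tilde\Omega(n^{1/4})$ bound without failures. For fixed $\epsilon$, Theorems~\ref{thm:many} and~\ref{thm:lower} together show that the optimal error for $f\le n$ failures is $n^{1-o(1)}$ if and only if $f=n^{1-o(1)}$.

\section{Conclusion}

Private shortcuts must hide their routes, but they can still be used after vertices and edges fail. Logarithmically many ordinary distance tables serve all failure sets at once, with a loss that is linear in the number of failures up to logarithmic factors. Any future improvement in private APSP release therefore carries over to this setting. Sublinear error remains possible until the number of failures is nearly linear. For intermediate $f$, a gap remains between our lower bound $\tilde\Omega(f^{3/4}n^{1/4})$ and our upper bound $\tilde O(\min\{fn^{1/3},f^{1/3}n^{2/3}\})$. We also leave open whether the logarithm of the distance can be removed from Theorem~\ref{thm:main}, whether Theorem~\ref{thm:many} can be achieved in polynomial time, and what holds for directed graphs.

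\begin{thebibliography}{99}

\bibitem[Afek et al.(2002)]{Afek} Y. Afek, A. Bremler-Barr, H. Kaplan, E. Cohen, and M. Merritt. Restoration by path concatenation: fast recovery of MPLS paths. \emph{Distributed Computing}, 2002.

\bibitem[Alth\"ofer et al.(1993)]{ADDJS} I. Alth\"ofer, G. Das, D. Dobkin, D. Joseph, and J. Soares. On sparse spanners of weighted graphs. \emph{Discrete \& Computational Geometry}, 1993.

\bibitem[Blum et al.(2008)]{BLR} A. Blum, K. Ligett, and A. Roth. A learning theory approach to non-interactive database privacy. In \emph{STOC}, 2008.

\bibitem[Bodwin et al.(2024)]{BDG} G. Bodwin, C. Deng, J. Gao, G. Hoppenworth, J. Upadhyay, and C. Wang. The discrepancy of shortest paths. In \emph{ICALP}, 2024. Full version: arXiv:2401.15781.

\bibitem[Chechik et al.(2017)]{CCFK} S. Chechik, S. Cohen, A. Fiat, and H. Kaplan. $(1+\epsilon)$-approximate $f$-sensitive distance oracles. In \emph{SODA}, 2017.

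\bibitem[Chen et al.(2023)]{CGK} J. Y. Chen, B. Ghazi, R. Kumar, P. Manurangsi, S. Narayanan, J. Nelson, and Y. Xu. Differentially private all-pairs shortest path distances: improved algorithms and lower bounds. In \emph{SODA}, 2023.

\bibitem[Duan et al.(2021)]{DGR} R. Duan, Y. Gu, and H. Ren. Approximate distance oracles subject to multiple vertex failures. In \emph{SODA}, 2021. arXiv:2002.06812.

\bibitem[Duan and Pettie(2010)]{DP} R. Duan and S. Pettie. Connectivity oracles for failure prone graphs. In \emph{STOC}, 2010.

\bibitem[Dwork and Roth(2014)]{DR} C. Dwork and A. Roth. The algorithmic foundations of differential privacy. \emph{Foundations and Trends in Theoretical Computer Science}, 2014.

\bibitem[Fan et al.(2022)]{FLL} C. Fan, P. Li, and X. Li. Breaking the linear error barrier in differentially private graph distance release. arXiv:2204.14247, 2022.

\bibitem[Fan et al.(2026)]{FLZ} C. Fan, J. Liu, and Z. Zou. A recursive edge decomposition framework for private distance estimation and beyond. arXiv:2612.16185, 2026.

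\bibitem[Kogan and Parter(2022)]{KP} S. Kogan and M. Parter. New diameter-reducing shortcuts and directed hopsets: breaking the $O(\sqrt n)$ barrier. In \emph{SODA}, 2022.

\bibitem[Long(2026)]{Long} Y. Long. Vertex-failure distance oracles and labeling schemes: compact and constant-approximate. arXiv:2610.02016, 2026.

\bibitem[McSherry and Talwar(2007)]{MT} F. McSherry and K. Talwar. Mechanism design via differential privacy. In \emph{FOCS}, 2007.

\bibitem[Muthukrishnan and Nikolov(2012)]{MN} S. Muthukrishnan and A. Nikolov. Optimal private halfspace counting via discrepancy. In \emph{STOC}, 2012.

\bibitem[Sealfon(2016)]{Sealfon} A. Sealfon. Shortest paths and distances with differential privacy. In \emph{PODS}, 2016.

\bibitem[Tofighi Mohammadi and Ebrahimi(2026)]{TE} A. Tofighi Mohammadi and J. B. Ebrahimi. Differentially private all-pairs shortest path distances via two-sided recursion and multicommodity flow. arXiv:2612.43221, 2026.

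\end{thebibliography}
\end{document}
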